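\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\uc}{\underline{c}}
\newcommand{\cAS}{c_{\mathrm{AS}}}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{A Short Proof of a Synchronization Criterion\\ for Coupled Noisy Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
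\maketitle

\begin{abstract}
We give a short proof of the Aminzare--Srivastava criterion for mean square synchronization. The criterion concerns identical systems on an undirected graph, with antisymmetric coupling, a common noise, and independent coupling noises. It assumes Lipschitz-type bounds on the coefficients and applies to solutions that stay where these bounds hold. Our proof treats one pair of nodes at a time and uses only It\^o's formula and Fatou's lemma. The criterion is false as printed in the 2021 preprint, because a factor of $2$ is missing from its rate. We prove the decay estimate with the largest rate that the hypotheses allow. This gives the corrected rate in general, and the printed rate for every graph and choice of constants for which it is valid. Under additional lower bounds on the noise coefficients, we also obtain corrected forms of the companion $p$-th moment ($0<p\le 2$) and almost sure estimates.
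\end{abstract}

\noindent\textbf{Key words.} Noisy networks, stochastic synchronization, graph Laplacian, supermartingale.

\section{Introduction}\label{sec:intro}

Networks of interacting oscillators are a standard model for collective rhythms in biology and physics \cite{Winfree,Kuramoto}. Noise enters such a network both at the nodes and along the connections. It can destroy synchrony, and it can also create it \cite{TT}.

Aminzare and Srivastava \cite{AS} studied a nonlinear network with both kinds of noise. Their main result, \cite[Theorem 1]{AS}, bounds the mean square distance from synchrony by an exponential whose rate involves Laplacian eigenvalues. Their proof passes to an $(N+1)$-dimensional equation for the mean of the nodes and the deviations from it, and computes a trace from its block diffusion matrix. It then applies an invariance theorem of Stanzhitskii, followed by Dynkin's formula, Fubini's theorem, and Gronwall's inequality. Two further results, on $p$-th moment and almost sure synchronization, are deduced from stability theorems in \cite{Mao}.

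Our goal is a simpler proof. Each hypothesis of the theorem compares two states, and the squared distance from synchrony is a sum over pairs of nodes. We therefore keep the original coordinates and estimate one pair at a time. No equation for the mean or for the deviations is needed, and invariance is the case of zero initial distance. The Lyapunov function is the same as in \cite{AS}, and the tools are classical; their sources are given in Section~\ref{sec:ms}.

The statement itself needs a repair. With the printed rate, \cite[Theorem 1]{AS} fails for a linear network of two nodes (Example~\ref{ex:two}). Its strict inequality must also be relaxed to $\le$, since both sides vanish on synchronized solutions. Finally, the solution must stay in the set on which the hypotheses are imposed, which \cite{AS} assumes tacitly.

We make two contributions. First, under the hypotheses of \cite[Theorem 1]{AS} and for such solutions, we prove the mean square estimate with a rate $c_*$. For any graph and any values of the constants, no larger rate follows from these hypotheses. Thus nothing that is true in the printed estimate is lost. Second, under the additional lower bounds on the noise in \cite[Theorem 2]{AS}, we derive the $p$-th moment and almost sure results, with corrected constants, from one pathwise inequality. All comparisons are with the March 2021 preprint \cite{AS}. We have not checked whether its constants were revised in the later journal article \cite{AS22}, and we claim no priority for the corrections.

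The paper is organized as follows. In Section~\ref{sec:ms}, we describe the network, prove the main theorem, and show that its rate is optimal. In Section~\ref{sec:noise}, we treat noise-induced synchronization. We conclude in Section~\ref{sec:conclusions}. An Appendix contains the examples that force the corrections.

\section{Mean square synchronization in noisy networks}\label{sec:ms}

In this section, we consider $N\ge2$ systems whose states $\phi_i$ obey the It\^o equations
\begin{equation}\label{eq:network}
d\phi_i=\underbrace{\cF(\phi_i,t)\,dt+\sigma\cK(\phi_i,t)\,dW}_{\text{intrinsic dynamics}}
+\underbrace{\sum_{j=1}^N c_{ij}\big(\epsilon\cH(\phi_j,\phi_i)\,dt+\delta\cC(\phi_j,\phi_i)\,dW_{ij}\big)}_{\text{coupling dynamics}} .
\end{equation}
As in \cite{AS}, the states are scalar; Remark~\ref{rem:extensions} covers vector states.

\medskip\noindent\textbf{Intrinsic dynamics.} All nodes have the same drift $\cF$ and the same noise coefficient $\cK$. They share one standard Wiener process $W$, which acts with intensity $\sigma\ge0$.

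\medskip\noindent\textbf{Coupling dynamics.} The weights satisfy $c_{ij}=c_{ji}\ge0$ and $c_{ii}=0$, and $\epsilon,\delta\ge0$. The standard Wiener processes $W_{ij}$, one for each ordered pair, are independent of each other and of $W$.

\medskip
A solution is a continuous adapted process that satisfies \eqref{eq:network} for all $t\ge0$. We write $\psi=\frac1N\sum_i\phi_i$ and $e_i=\phi_i-\psi$. The Euclidean norm $\|e\|$ is then the distance from $\phi$ to $\cS:=\{x\in\R^N: x_1=\cdots=x_N\}$.

\begin{definition}[\bit{Stochastic synchronization}]
Suppose that solutions starting in $\cS$ almost surely remain in $\cS$. The network synchronizes in $p$-th moment (in mean square, if $p=2$) when there are $C,r>0$ such that its solutions satisfy $\E\|e(t)\|^p\le C\exp(-rt)\,\E\|e(0)\|^p$ for all $t\ge0$. It synchronizes almost surely when they satisfy $\limsup_{t\to\infty}\frac1t\log\|e(t)\|<0$ a.s.
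\end{definition}

The closest work preceding \cite{AS} is that of Li, Wu, and Zhang \cite{LWZ}. They treat linear consensus on unweighted graphs, with state-dependent coupling noise and no intrinsic dynamics, by writing the error equation in a Laplacian eigenbasis. For a scalar gain below their threshold, their Theorem 3.1 gives the same rate as Theorem~\ref{thm:ms} below, including the factor of $2$. Russo and Shorten \cite{RS} treat nonlinear nodes with linear coupling and a common noise. The idea of summing squared differences over all pairs of nodes is familiar from deterministic synchronization, for instance from the connection graph method of Belykh, Belykh, and Hasler \cite{BBH}. The stopping argument in Step 2 below is the standard one for stochastic Lyapunov functions \cite{Khasminskii}; see \cite{KLS} for a recent use with common noise.

For symmetric weights $w_{ij}$ of either sign, let $L_{[w]}$ be the Laplacian, so that
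\[
x^\top L_{[w]}x=\sum_{i<j}w_{ij}(x_i-x_j)^2 .
\]
The eigenvalues of $L_{[c]}$ are $0=\lambda_{1,[c]}\le\cdots\le\lambda_{N,[c]}$, and $[c^2]$ refers to the weights $c_{ij}^2$. Let $\cU$ be the set of unit vectors $u\in\R^N$ with $\sum_iu_i=0$.

\begin{theorem}[\bit{Synchronization in mean square}]\label{thm:ms}
Let $\Omega_1\subset\R$. Suppose that there are constants $\bar c_\cF,\uc_\cH\in\R$ and $\bar c_\cC,\bar c_\cK\ge0$ such that, for all $x,y\in\Omega_1$ and $t\ge0$,
\begin{enumerate}[label=(\roman*)]
\item $(x-y)(\cF(x,t)-\cF(y,t))\le\bar c_\cF(x-y)^2$;
\item $\cH(x,y)=-\cH(y,x)$ and $(x-y)\cH(x,y)\ge\uc_\cH(x-y)^2$;
\item $|\cC(x,y)|\le\bar c_\cC|x-y|$;
\item $|\cK(x,t)-\cK(y,t)|\le\bar c_\cK|x-y|$.
\end{enumerate}
Put
\[
a:=2\bar c_\cF+\sigma^2\bar c_\cK^2,\qquad
w_{ij}:=2\epsilon\uc_\cH c_{ij}-2\big(1-\tfrac1N\big)\delta^2\bar c_\cC^2c_{ij}^2,\qquad
c_*:=-a+\min_{u\in\cU}u^\top L_{[w]}u .
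\]
Then every solution of \eqref{eq:network} with values in $\Omega_1^N$ satisfies
\begin{equation}\label{eq:ms}
\E\|e(t)\|^2\le\exp(-c_*t)\,\E\|e(0)\|^2,\qquad t\ge0,
\end{equation}
and almost surely remains in $\cS$ if it starts there. Moreover,
\begin{equation}\label{eq:c}
c_*\ \ge\ c:=-2\bar c_\cF+2\epsilon\uc_\cH\lambda-2\delta^2\bar c_\cC^2\big(1-\tfrac1N\big)\lambda_{N,[c^2]}-\sigma^2\bar c_\cK^2,
\end{equation}
where $\lambda=\lambda_{2,[c]}$ if $\uc_\cH>0$ and $\lambda=\lambda_{N,[c]}$ otherwise. Hence these solutions synchronize in mean square if $c_*>0$, and in particular if $c>0$.
\end{theorem}

\begin{proof}
With $\bar x$ the mean of $x_1,\dots,x_N$, let
\[
V(x):=\sum_i(x_i-\bar x)^2=\frac1N\sum_{i<j}(x_i-x_j)^2 .
\]
Then $V(\phi)=\|e\|^2$, $\partial_iV=2(x_i-\bar x)$, and $\partial_i^2V=2(1-\frac1N)$. The proof has two steps.

\begin{description}[leftmargin=0pt]
\item[Step 1. One pair at a time.]
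The noises are independent, so the generator of \eqref{eq:network} is $\cL=\cL_0+\sum_{i<j}\cL_{ij}$. Here $\cL_0$ is the generator of the uncoupled network and, since $\cH$ is antisymmetric,
\[
\cL_{ij}=\epsilon c_{ij}\cH(x_i,x_j)(\partial_j-\partial_i)
+\tfrac12\delta^2c_{ij}^2\big(\cC(x_j,x_i)^2\partial_i^2+\cC(x_i,x_j)^2\partial_j^2\big).
\]
For $x\in\Omega_1^N$, conditions (i) and (iv) give
\begin{align*}
\cL_0(x_i-x_j)^2&=2(x_i-x_j)\big(\cF(x_i,t)-\cF(x_j,t)\big)+\sigma^2\big(\cK(x_i,t)-\cK(x_j,t)\big)^2\\
&\le a(x_i-x_j)^2,
\intertext{and conditions (ii) and (iii) give}
\cL_{ij}V&=-2\epsilon c_{ij}(x_i-x_j)\cH(x_i,x_j)+\big(1-\tfrac1N\big)\delta^2c_{ij}^2\big(\cC(x_j,x_i)^2+\cC(x_i,x_j)^2\big)\\
&\le-w_{ij}(x_i-x_j)^2 .
\end{align*}
Summing over the pairs and using the definition of $c_*$, we get
\begin{equation}\label{eq:drift}
\cL V\le aV-x^\top L_{[w]}x\le-c_*V .
\end{equation}

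\item[Step 2. Decay and invariance.]
By It\^o's formula and \eqref{eq:drift},
\[
0\le\exp(c_*t)\|e(t)\|^2\le\|e(0)\|^2+R(t),
\]
where $R$ is a continuous local martingale with $R(0)=0$. Stop when $|R|$ first reaches $k$, take expectations, and let $k\to\infty$. Fatou's lemma gives \eqref{eq:ms}. If $e(0)=0$, then \eqref{eq:ms} and the continuity of paths give $e\equiv0$ a.s.
\end{description}

Finally, \eqref{eq:c} holds because $\uc_\cH u^\top L_{[c]}u\ge\uc_\cH\lambda$ and $u^\top L_{[c^2]}u\le\lambda_{N,[c^2]}$ for $u\in\cU$.
\end{proof}

\begin{remark}\label{rem:extensions}
The proof applies to states in $\R^n$, with $n$-dimensional Wiener processes. Read the products in (i) and (ii) as inner products, and use the Frobenius norm on the left of (iii) and (iv). The second inequality in \eqref{eq:drift} is then used in each coordinate.

The proof also gives a bound for solutions that leave $\Omega_1^N$. If $\tau$ is a stopping time and $\phi(s)\in\Omega_1^N$ for $s<\tau$, then Step 2, stopped at $\tau$, yields
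$\E\big[\exp(c_*(t\wedge\tau))\|e(t\wedge\tau)\|^2\big]\le\E\|e(0)\|^2$.
\end{remark}

The rate printed in \cite[Theorem 1]{AS}, which we denote by $\cAS$, is \eqref{eq:c} with $\delta^2$ in place of $2\delta^2$. The difference arises in Step 2 of the proof there, where $\sum_{i,j}c_{ij}^2(e_i-e_j)^2$ is replaced by $e^\top L_{[c^2]}e$ although it equals $2e^\top L_{[c^2]}e$. The next result determines when the printed rate is nevertheless valid.

\begin{proposition}[\bit{Optimality of the rate}]\label{prop:opt}
Fix the weights, the parameters $\epsilon,\delta,\sigma$, and the constants in (i)--(iv), and take $\Omega_1=\R$. The bound $\E\|e(t)\|^2\le\exp(-rt)\,\E\|e(0)\|^2$ holds for all $t\ge0$ and all solutions of all networks satisfying (i)--(iv) if and only if $r\le c_*$.
\end{proposition}

\begin{proof}
Sufficiency is Theorem~\ref{thm:ms}. For necessity, take
\[
\cF(x,t)=\bar c_\cF x,\quad\cK(x,t)=\bar c_\cK x,\quad\cH(x,y)=\uc_\cH(x-y),\quad\cC(x,y)=\bar c_\cC(x-y).
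\]
Both pair estimates in Step 1 are now equalities, so $\cL V=aV-x^\top L_{[w]}x$. Start the solution at a vector $u\in\cU$ that attains the minimum in $c_*$. The equation is linear, so the moments of the solution are finite and continuous in $t$. Hence $h(t):=\E V(\phi(t))$ equals $1+\int_0^t\E\,\cL V(\phi(s))\,ds$, and $h'(0)=\cL V(u)=-c_*$. The inequality $h(t)\le\exp(-rt)$ therefore forces $r\le c_*$.
\end{proof}

We have not used the convention of \cite{AS} that $\delta=0$ when $\epsilon=0$ or $\cH\equiv0$. Imposing it does not affect Proposition~\ref{prop:opt}: if $\uc_\cH=0$, take $\cH(x,y)=\eta(x-y)$ and let $\eta\downarrow0$.

Thus, for a given graph and given constants, the printed estimate (with $\le$) is true exactly when $\cAS\le c_*$, and Theorem~\ref{thm:ms} proves it in all these cases. If $\cAS<c_*$ and $0<\E\|e(0)\|^2<\infty$, it also gives the printed strict inequality for $t>0$.

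\begin{example}
If $\delta=0$, then $\cAS=c=c_*$. Next, suppose that $c_{ij}\in\{0,1\}$ and $\epsilon\uc_\cH\ge(1-\frac1N)\delta^2\bar c_\cC^2>0$. Then $L_{[w]}$ is a nonnegative multiple of $L_{[c]}=L_{[c^2]}$, and
\[
c_*-\cAS=\big(1-\tfrac1N\big)\delta^2\bar c_\cC^2\big(\lambda_{N,[c]}-2\lambda_{2,[c]}\big).
\]
In this regime, the printed rate is valid on the path with three nodes, whose nonzero eigenvalues are $1$ and $3$. It fails on every complete graph.
\end{example}

\section{Noise-induced synchronization}\label{sec:noise}

In this section, we show that \eqref{eq:drift} also yields the results of \cite{AS} in which noise helps. Assume that the graph has $m\ge1$ edges, and let
\begin{equation}\label{eq:beta}
\beta:=\min_{u\in\cU}\sum_{i,j}c_{ij}^2u_i^2(u_i-u_j)^2\ \ge\ \frac{\lambda_{2,[c]}^2}{2m}.
\end{equation}
The inequality is Cauchy--Schwarz applied to $\lambda_{2,[c]}\le u^\top L_{[c]}u=\sum_{i,j}c_{ij}u_i(u_i-u_j)$, a sum with at most $2m$ nonzero terms. The same quartic form appears for linear consensus in \cite[Theorem 4.3]{LWZ}. For a graph without edges, we set $\beta=0$.

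\begin{theorem}[\bit{Synchronization in $p$-th moment}]\label{thm:p}
Assume (i)--(iv). Suppose also that there are constants $\uc_\cC,\uc_\cK\ge0$ such that, for all $x,y\in\Omega_1$ and $t\ge0$,
\begin{enumerate}[label=(\roman*),start=5]
\item $|\cC(x,y)|\ge\uc_\cC|x-y|$;
\item $(x-y)(\cK(x,t)-\cK(y,t))\ge\uc_\cK(x-y)^2$.
\end{enumerate}
Put $\alpha_1:=-c_*/2$ and $\alpha_2^2:=\sigma^2\uc_\cK^2+\delta^2\uc_\cC^2\beta$. Then, for $0<p\le2$, every solution with values in $\Omega_1^N$ satisfies
\[
\E\|e(t)\|^p\le\exp(-\alpha t)\,\E\|e(0)\|^p,\qquad
\alpha:=p\big[(1-\tfrac p2)\alpha_2^2-\alpha_1\big].
\]
In particular, if $0\le\alpha_1<\alpha_2^2$, these solutions synchronize in $p$-th moment for $0<p<2(1-\alpha_1/\alpha_2^2)$.
\end{theorem}

The proof uses the usual integrating factor for a scalar linear equation. Comparisons with exponential martingales are used in a similar way in stochastic flocking \cite{AhnHa,HZ}.

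\begin{lemma}\label{lem:factor}
Let $M$ be a continuous local martingale with $M(0)=0$, and let $dU=b\,dt+U\,dM$ with $b\le-rU$ for a constant $r$. Then $UY$ is nonincreasing, where $Y:=\exp(rt-M+\frac12\qv{M})$.
\end{lemma}

\begin{proof}
We have $dY=Y(r\,dt-dM+d\qv{M})$ and $d\qv{U,Y}=-UY\,d\qv{M}$. The product rule gives $d(UY)=Y(b+rU)\,dt$.
\end{proof}

\noindent\bit{Proof of Theorem~\ref{thm:p}.}
Let $U=\|e\|^2$. By It\^o's formula, $dU=\cL V(\phi)\,dt+U\,dM$, where
\[
dM=g\,dW+\sum_{i,j}g_{ij}\,dW_{ij},\qquad
g=\frac{2\sigma}{U}\sum_ie_i\cK(\phi_i,t),\qquad
g_{ij}=\frac{2\delta}{U}\,c_{ij}e_i\,\cC(\phi_j,\phi_i),
\]
and $g=g_{ij}=0$ when $U=0$. By (iv) and (vi),
\[
\sum_ie_i\cK(\phi_i,t)=\frac1N\sum_{i<j}(\phi_i-\phi_j)\big(\cK(\phi_i,t)-\cK(\phi_j,t)\big)\in[\uc_\cK U,\ \bar c_\cK U].
\]
By (iii), $|e_i\,\cC(\phi_j,\phi_i)|\le2\bar c_\cC U$. So the integrands are bounded and $M$ is well defined. The first of these bounds, together with (v) and \eqref{eq:beta} for $u=e/\|e\|$, also shows that
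\[
\frac{d\qv{M}}{dt}=g^2+\sum_{i,j}g_{ij}^2\ge4\alpha_2^2\qquad\text{whenever }U>0 .
\]

By \eqref{eq:drift}, Lemma~\ref{lem:factor} applies with $r=c_*$. It gives
\[
U(t)\le U(0)\exp\big(2\alpha_1t+M(t)-\tfrac12\qv{M}(t)\big).
\]
It also shows that if $U(t)>0$, then $U>0$ on $[0,t]$, and hence $\qv{M}(t)\ge4\alpha_2^2t$. Raise the last display to the power $p/2$, and note that $\frac p4=\frac{p^2}8+\frac p4(1-\frac p2)$. We obtain, almost surely and for all $t\ge0$,
\begin{equation}\label{eq:path}
\|e(t)\|^p\le\|e(0)\|^p\exp(-\alpha t)\,Z_p(t),\qquad
Z_p:=\exp\big(\tfrac p2M-\tfrac{p^2}8\qv{M}\big).
\end{equation}
(When $U(t)=0$, this is trivial.) The process $Z_p$ is a positive local martingale with $Z_p(0)=1$, and so it is a supermartingale. Conditioning on the information at time $0$ and taking expectations in \eqref{eq:path} completes the proof.
\qed

\begin{theorem}[\bit{Almost sure synchronization}]\label{thm:as}
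Under (i)--(vi), every solution with values in $\Omega_1^N$ satisfies
\[
\limsup_{t\to\infty}\frac1t\log\|e(t)\|\le\alpha_1-\alpha_2^2\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
A positive continuous supermartingale is almost surely bounded on $[0,\infty)$. By \eqref{eq:path}, the upper limit is therefore at most $-\alpha/p=\alpha_1-(1-\frac p2)\alpha_2^2$. Let $p\to0$ along a sequence.
\end{proof}

\begin{remark}
Theorems~\ref{thm:p} and~\ref{thm:as} do not need the symmetry or antisymmetry of $\cC$ assumed in \cite[Theorems 2 and 3]{AS}. Apart from the use of $c_*$, their constants differ from the printed ones in two ways. First, $\alpha_1$ enters $\alpha$ with the opposite sign; Example~\ref{ex:sign} shows that this change is necessary. Second, $\beta$ replaces $\lambda_{2,[c]}^2/12$. By \eqref{eq:beta}, the latter value may be used when $m\le6$. Example~\ref{ex:complete} shows that it may not be used in general.
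\end{remark}

\section{Conclusions}\label{sec:conclusions}

We proved the corrected mean square criterion of \cite{AS} by bounding the generator on each pair of nodes and then taking expectations. Under (i)--(iv), the pair estimates add up to a single Laplacian with signed weights, and this Laplacian gives the best rate that the hypotheses allow. Under (v) and (vi) as well, an integrating factor turns the same estimate into the $p$-th moment and almost sure bounds.

Two directions remain open here. (1) We have not determined the optimal rates in Theorems~\ref{thm:p} and~\ref{thm:as} for $p<2$ and almost sure convergence in the presence of coupling noise. (2) Applications to the phase equations of \cite{AS}, where the hypotheses hold only on an interval, call for estimates of the exit time in Remark~\ref{rem:extensions}.

\section*{Appendix}

The following examples show that the printed constants have to be changed. In each of them, $\Omega_1=\R$ and the initial state is deterministic and not in $\cS$.

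\begin{example}[\bit{The factor of $2$}]\label{ex:two}
Take $N=2$, $c_{12}=1$, $\cF=\cK=0$, $\cH(x,y)=\cC(x,y)=x-y$, $\epsilon=1$, and $\delta^2=3$. Conditions (i)--(iv) hold with $\bar c_\cF=\bar c_\cK=0$ and $\uc_\cH=\bar c_\cC=1$. The printed rate is $\cAS=4-3=1$, which predicts mean square synchronization. However, $z=\phi_1-\phi_2$ solves
\[
dz=-2z\,dt-\sqrt3\,z\,(dW_{12}+dW_{21}),
\]
so $\E z(t)^2=z(0)^2\exp(2t)$. Since $\|e\|^2=z^2/2$, the mean square distance grows. Here $c=c_*=-2$, and \eqref{eq:ms} is an equality.
\end{example}

\begin{example}[\bit{The sign of $\alpha_1$}]\label{ex:sign}
Take $\epsilon=\delta=0$, $\cF=0$, $\cK(x,t)=x$, and $\sigma=1$, so that $\alpha_1=\frac12$ and $\alpha_2^2=1$. Then $e(t)=e(0)\exp(W(t)-t/2)$, and
\[
\E\|e(t)\|^p=\|e(0)\|^p\exp\big(-\tfrac12p(1-p)t\big).
\]
This is equality in Theorem~\ref{thm:p}. For $0<p<1$, \cite[Theorem 2]{AS} asserts the larger rate $\frac12p(3-p)$.
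\end{example}

\begin{example}[\bit{The constant $1/12$}]\label{ex:complete}
Take the complete graph with unit weights, $\cF=\cK=0$, $\cH(x,y)=\cC(x,y)=x-y$, and $\epsilon,\delta>0$. Then $\lambda_{2,[c]}=N$ and $\cL V=-c_*V$, so the process $UY$ in Lemma~\ref{lem:factor} is constant. Hence
\[
\log\|e(t)\|=\log\|e(0)\|+\alpha_1t+\tfrac12M(t)-\tfrac14\qv{M}(t).
\]
With $u=e/\|e\|$, we have
\[
\frac{d\qv{M}}{dt}=4\delta^2\sum_iu_i^2(Nu_i^2+1)\le4\delta^2(N+1).
\]
By the strong law for martingales, a continuous martingale with $\qv{M}(t)\le Ct$ satisfies $M(t)/t\to0$ a.s. Therefore,
\[
\liminf_{t\to\infty}\frac1t\log\|e(t)\|\ge\alpha_1-\delta^2(N+1)\qquad\text{a.s.}
\]
For $N\ge13$, this exceeds $\alpha_1-\delta^2N^2/12$. So the bound in \cite[Theorem 3]{AS} fails even after the factor of $2$ is restored.
\end{example}

\end{document}
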